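\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{prp}{Proposition}
\newtheorem{thm}[prp]{Theorem}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}
\newenvironment{pf*}[1]{\smallbreak\noindent{\it #1}}{\hfill$\Box$\smallbreak}
\newcounter{remark}
\newenvironment{rmk}{\addtocounter{remark}{1}\smallbreak\noindent
  {\em Remark \theremark.}}{\smallbreak}
\newcounter{example}
\newenvironment{ex}[1]{\addtocounter{example}{1}\smallbreak\noindent
  {\bf Example \theexample. #1}}{\hfill$\Box$\smallbreak}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\title{Peak Gain of Positively Dominated Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A stable transfer function is positively dominated if the modulus of its frequency response never exceeds its static gain. Stable nonnegative interconnections inherit this property, so their $H_\infty$-norm is a static quantity. This paper determines how far their $L_1$- and $L_\infty$-induced gains can exceed the static gain. For formations of $n$ positively dominated second order vehicles, the worst ratio over all directed graphs and all parameters is of order $n^{1/4}$. It is attained by a ring and is the square of the classical rate for a chain. For any finite library of strictly proper rational components whose gain is maximal only at zero frequency, used with arbitrary time constants, the worst ratio is of order $n^{\kappa/(2\kappa+2)}$. Here $\kappa$ is read off from Taylor expansions at the origin. If the maximum may also occur elsewhere, the ratio is $O(\sqrt n)$, and no smaller exponent holds for all libraries. The same rates give the worst loss in $L_1$-induced gain when a controller is designed by static linear programming.
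\end{abstract}

\section{Introduction}
For a scalar positive system, the static gain equals the induced gain in every $L_p$-norm. Since models with inertia are often not positive, Rantzer \cite{Rantzer} introduced a weaker notion. A stable rational function $G$ is \emph{positively dominated} if $|G(i\omega)|\le G(0)$ for all real $\omega$. This is easy to test, it survives stable nonnegative feedback, and it permits controller synthesis by linear programming.

Theorem~11 and Figure~5 of \cite{Rantzer} present that linear program as minimizing the $L_1$-induced gain. However, positive dominance identifies the static gain only with the $H_\infty$-norm. The function $2/(s^2+2s+2)$ is positively dominated with static gain one, while its impulse response $2e^{-t}\sin t$ has $L_1$-norm $\coth(\pi/2)\approx1.09$. We call this norm the \emph{peak gain}. An error of nine percent would be harmless if it stayed that small in large networks. We therefore ask how large the ratio of peak gain to static gain can be with $n$ components, and obtain three answers:
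\begin{enumerate}
\item For the positively dominated second order vehicles of \cite[Example~5]{Rantzer}, the worst ratio is of order $n^{1/4}$. With a damping margin $\varepsilon$, it is of order $\min\{n,1/\varepsilon\}^{1/4}$.
\item For each finite library of strictly proper components whose gain is maximal only at zero frequency, we find the exact growth exponent. A test on each component separately decides whether the ratio stays bounded. When it does not, a directed ring is a worst network up to a constant factor.
\item For each finite library of strictly proper positively dominated components, the ratio is $O(\sqrt n)$. The exponent $1/2$ is the best that holds for all such libraries.
\end{enumerate}

The best earlier bound that we know for arbitrary interconnections is linear in $n$. It follows from the fact that the peak gain of a system of order $d$ is at most $2d+1$ times its $H_\infty$-norm \cite{BoydDoyle,Glover}. The importance of amplitude bounds for vehicle strings is also well recognized \cite{Swaroop,Feintuch}.

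The closest sharp results concern chains of identical components and come from numerical analysis. Thom\'ee \cite{Thomee} and Hedstrom \cite{Hedstrom} showed that the maximum norm of the powers of an $L_2$-stable difference scheme is decided by a competition between attenuation and dispersion. See also \cite{BTW} and, for rational functions, \cite{BrennerThomee}. For a chain of copies of $2/(s^2+2s+2)$, this theory gives the rate $n^{1/8}$. Our estimates for chains use its methods. They cannot simply be summed over the paths of a network, because feedback creates paths of every length. The main new step is to control cancellation among these paths in terms of the number of nodes. We start by distributing the duration of a path over the nodes that it visits. This idea was used for hitting times of Markov chains by Norris, Peres and Zhai \cite{NPZ}, whose extremal example, credited to Kozma and Zeitouni, is also a ring with a small leak.

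After the notation in Section~\ref{sec:notation}, the main theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:chains} treats chains and Section~\ref{sec:rings} proves the lower bounds. Section~\ref{sec:node} analyzes the feedback seen by one node, which leads to the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:synthesis} returns to synthesis.

\section{Notation}
\label{sec:notation}
Matrix inequalities are entrywise, and a Schur matrix is one with spectral radius below one. If $\Xi(\omega)=\int\xi(t)e^{-i\omega t}dt$, put $\|\Xi\|_*=\int|\xi(t)|dt$. Stable strictly proper transfer functions are identified with their frequency responses. Thus $\|G\|_*$ is the peak gain, which for scalar $G$ equals both the $L_1$- and the $L_\infty$-induced gain. The norm is submultiplicative. It is unchanged by scaling of $\omega$ and by multiplication with $e^{iT\omega}$. The Cauchy--Schwarz inequality with weight $t_0^2+t^2$ gives the Carlson--Beurling inequality
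\begin{align}
\|\Xi\|_*\le\sqrt{t_0}\,\big(\|\Xi\|_2+\|\Xi'\|_2/t_0\big),\qquad t_0>0.
\label{eqn:carlson}
\end{align}
We use the cutoff function $\psi(\omega)=\min\{1,\max\{0,2-|\omega|\}\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the component library. For the vehicle libraries defined below, these constants are absolute.

\section{Peak Gain Versus Static Gain}
\label{sec:main}
A \emph{component} is a scalar, real rational, strictly proper, positively dominated function $f$ with $f(0)=1$. Since $|f(i\omega)|\le1$ everywhere and $|f(i\omega)|\le1/2$ for large $|\omega|$, Poisson's formula gives
\begin{align}
1-|f(x)|\gtrsim\min\{1,x\},\qquad x>0.
\label{eqn:realaxis}
\end{align}
In particular $f'(0)<0$, and we scale time so that $f'(0)=-1$.

A \emph{library} $\mathcal F$ is a nonempty set of components. A \emph{network} with $n$ nodes from $\mathcal F$ is a system
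\begin{align}
X=\mathbf H(s)(AX+W),\qquad \mathbf H=\diag(h_1,\ldots,h_n),\qquad h_j(s)=f_j(\tau_js),
\label{eqn:network}
\end{align}
where $f_j\in\mathcal F$, the time constants $\tau_j>0$ are arbitrary, and $A\ge0$ is any Schur matrix. Every entry of $(I-\mathbf HA)^{-1}\mathbf H$ is positively dominated \cite[Proposition~9, Theorem~10]{Rantzer}. Define
\begin{align*}
\Gamma_n(\mathcal F)=\sup\frac{\|G\|_*}{G(0)},
\end{align*}
where $G$ ranges over the nonzero entries for all networks with at most $n$ nodes. Clearly $\Gamma_n\ge1$. The $L_1$- and $L_\infty$-induced gains of a transfer matrix are the largest column sum and row sum of the entrywise peak gains. Hence $\mathbf G=C(I-\mathbf HA)^{-1}\mathbf HB+D$ with $B,C,D\ge0$ satisfies
\begin{align}
\|\mathbf G(0)\|_{p-\ind}\le\|\mathbf G\|_{p-\ind}\le\Gamma_n\|\mathbf G(0)\|_{p-\ind},\qquad p=1,\infty.
\label{eqn:mimo}
\end{align}

Call a component \emph{single-peaked} if $|f(i\omega)|<1$ for $\omega\ne0$. Its \emph{attenuation order} $q_f$ and \emph{dispersion order} $r_f$ are defined by
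\begin{align}
\log|f(i\omega)|\sim-b\,\omega^{q_f},\qquad \arg f(i\omega)+\omega\sim b'\omega^{r_f},\qquad\omega\to0,
\label{eqn:orders}
\end{align}
with $b>0$ and $b'\ne0$. Here $q_f\ge2$ is even and $r_f\ge3$ is odd. The order $r_f$ is finite because the rational function $f(s)/f(-s)$ cannot equal $e^{-2s}$.

\begin{thm}
Let $\mathcal F$ be a finite library of single-peaked components, and put
\begin{align*}
\alpha=\max_{f\in\mathcal F}\max\{0,1-r_f/q_f\},\qquad Q=\max_{f\in\mathcal F}q_f,\qquad\kappa=\alpha Q.
\end{align*}
Then $\Gamma_n(\mathcal F)\asymp n^{\kappa/(2\kappa+2)}$. If $\kappa>0$, this order is attained by directed rings.
\label{thm:library}
\end{thm}

\begin{thm}
For $0\le\varepsilon\le1$, let $\mathcal V_\varepsilon$ be the vehicle library
\begin{align*}
\mathcal V_\varepsilon=\Big\{\frac1{1+s+(1-\eta)s^2/2}\;:\;\varepsilon\le\eta\le1\Big\}.
\end{align*}
Then $\Gamma_n(\mathcal V_\varepsilon)\asymp\min\{n,1/\varepsilon\}^{1/4}$ with absolute constants, where $1/0=\infty$.
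\label{thm:vehicles}
\end{thm}

\begin{thm}
Every finite library satisfies $\Gamma_n(\mathcal F)\lesssim\sqrt n$. No smaller exponent holds for all finite libraries, even among those with one element.
\label{thm:sqrt}
\end{thm}

\begin{rmk}
In Theorem~\ref{thm:library}, the static gain bounds the peak gain up to a factor independent of network size if and only if $r_f>q_f$ for every component. This is the condition that Thom\'ee \cite{Thomee} found for powers, and it holds whenever $q_f=2$. For one component with $r_f<q_f$, we have $\kappa=q_f-r_f$. A chain of identical copies then has exponent $\kappa/(2q_f)$, which is always smaller than the network exponent $\kappa/(2\kappa+2)$.
\end{rmk}

\begin{ex}{Vehicles with inertia.}
The formation model in \cite[Example~5]{Rantzer} is
\begin{align*}
\ddot x_j=\sum_l\ell_{jl}(x_l-x_j)-k_jx_j-d_j\dot x_j+w_j,
\end{align*}
with independently chosen gains $\ell_{jl}\ge0$. Let $k_j,d_j>0$ and $\bar k_j=k_j+\sum_l\ell_{jl}$. After scaling of the inputs, this is (\ref{eqn:network}) with $A_{jl}=\ell_{jl}/\bar k_j$ and $h_j=\bar k_j/(s^2+d_js+\bar k_j)$. The parameters are $\tau_j=d_j/\bar k_j$ and $\eta_j=1-2\bar k_j/d_j^2$, and positive dominance of $h_j$ means $\eta_j\ge0$. So Theorem~\ref{thm:vehicles} bounds the ratio in every such formation. Its proof shows that, for even $n$, the order $n^{1/4}$ is attained from $w_1$ to $x_n$ in
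\begin{align*}
\ddot x_j=\ell(x_{j-1}-x_j)-(2-\ell)x_j-2\dot x_j+w_j,\qquad x_0=x_n,
\end{align*}
where $\ell=2\exp(-c_*/n^2)$ for a suitable absolute constant $c_*>0$.
\end{ex}

\begin{ex}{A harmless component can raise the exponent.}
The Pad\'e approximant
\begin{align*}
f(s)=\frac{60-24s+3s^2}{60+36s+9s^2+s^3}=e^{-s}+O(s^6)
\end{align*}
is stable, and $1-|f(i\omega)|^2=\omega^6/(3600+216\omega^2+9\omega^4+\omega^6)$. Thus $q_f=6<r_f$, and networks built from $f$ alone have bounded ratio. The vehicle $1/(1+s+s^2/2)$ has $(q,r)=(4,3)$ and exponent $1/4$. The library containing both has $\alpha=1/4$ and $Q=6$, so its exponent is $3/10$.
\end{ex}

\section{Chains of Components}
\label{sec:chains}
Theorems~\ref{thm:library} and~\ref{thm:vehicles} will be proved together. For a component in Theorem~\ref{thm:library}, put $(q,r)=(q_f,r_f)$ and $a(x)=\min\{x,x^q\}$. For a vehicle in Theorem~\ref{thm:vehicles}, put $(q,r)=(4,3)$ and $a(x)=\min\{x,\eta x^2+x^4\}$, and let $\alpha=1/4$, $Q=4$. In both cases $a(x)/x$ is nondecreasing, and there is a constant $c>0$ such that for $x>0$
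\begin{gather}
\min\{x,x^q\}\le a(x)\le\min\{x,2x^2\},
\label{eqn:a}\\
|f(ix)|\le\frac1{1+ca(x)},\qquad x|f(ix)+f'(ix)|\lesssim\frac{a(x)+\min\{x,x^r\}}{1+ca(x)}.
\label{eqn:component}
\end{gather}
For a finite library, (\ref{eqn:component}) follows from (\ref{eqn:orders}) and analyticity near zero, from strict properness near infinity, and from compactness in between. For vehicles, put $\beta=(1-\eta)/2$. The first inequality follows from
\begin{align*}
|f(ix)|^{-2}=1+\eta x^2+\beta^2x^4,\qquad\eta+\beta^2\ge1/4.
\end{align*}
The second follows from $f+f'=(\eta s+\beta s^2)f^2$, which gives $|f+f'|\le|f|\min\{1,\eta x+x^2\}$ at $s=ix$. Note that (\ref{eqn:a}) and (\ref{eqn:component}) imply
\begin{align}
|f'(ix)|\lesssim1/(1+ca(x)).
\label{eqn:derivative}
\end{align}

Write $a_j,q_j,r_j$ for the data of node $j$. A \emph{chain} is a product $\Phi=\prod_jh_j^{N_j}$, where the $N_j$ are nonnegative integers, not all zero. Its delay, attenuation and dispersion are measured by
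\begin{align*}
T=\sum_jN_j\tau_j,\qquad\Lambda(\omega)=\sum_jN_ja_j(\tau_j|\omega|),\qquad P(\omega)=\sum_jN_j\min\{|\tau_j\omega|,|\tau_j\omega|^{r_j}\}.
\end{align*}

\begin{prp}
For the libraries of Theorems~\ref{thm:library} and~\ref{thm:vehicles}, there is a constant $c_0\in(0,1]$ such that every chain has the following properties:
\begin{description}
\item[(\theprp.1)] If $R\ge1$, $0<\mu\le\infty$ and $P(\omega)\le R(|\omega|/\mu+\Lambda(\omega))$ for all $\omega$, then $\|\psi(\omega/\mu)\Phi\|_*\lesssim\sqrt R$.
\item[(\theprp.2)] $1-\Phi(\delta)\gtrsim\min\{1,T\delta\}$ for $\delta>0$.
\item[(\theprp.3)] $-\im\Phi(i\omega)\ge T\omega/2$ for $0\le T\omega\le4c_0$.
\end{description}
\label{prp:chain}
\end{prp}

\begin{pf}
Let $\Psi(\omega)=e^{iT\omega}\Phi(i\omega)$. The product rule, (\ref{eqn:component}) and $\prod_j(1+ca_j)^{N_j}\ge1+c\Lambda$ give
\begin{align}
|\Psi|\le\frac1{1+c\Lambda},\qquad|\omega\Psi'|\lesssim\frac{\Lambda+P}{1+\Lambda}.
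\label{eqn:Psi}
\end{align}
Choose $\omega_0>0$ with $\Lambda(\omega_0)=1$. Then $\Lambda(\omega)\le|\omega|/\omega_0$ for $|\omega|\le\omega_0$, and the reverse inequality holds for $|\omega|\ge\omega_0$. Put $\omega_1=\min\{\mu,\omega_0\}$ and $\Xi=\psi(\omega/\mu)\Psi$. Since $\Xi$ vanishes for $|\omega|>2\mu$, the assumption in (\ref{prp:chain}.1) gives
\begin{align*}
|\Xi|\lesssim\min\{1,\omega_1/|\omega|\},\qquad|\omega\Xi'|\lesssim R\min\{1,|\omega|/\omega_1\}.
\end{align*}
Hence $\|\Xi\|_2\lesssim\sqrt{\omega_1}$ and $\|\Xi'\|_2\lesssim R/\sqrt{\omega_1}$. Now (\ref{eqn:carlson}) with $t_0=R/\omega_1$ proves (\ref{prp:chain}.1).

By (\ref{eqn:realaxis}), $-\log|\Phi(\delta)|\gtrsim\sum_jN_j\min\{1,\tau_j\delta\}\ge\min\{1,T\delta\}$, which proves (\ref{prp:chain}.2). Finally $\Lambda+P\le3T^2\omega^2$, so integration of (\ref{eqn:Psi}) gives $\Phi(i\omega)=e^{-iT\omega}+O(T^2\omega^2)$. This proves (\ref{prp:chain}.3).
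\end{pf}

\section{Lower Bounds by Ring Formations}
\label{sec:rings}
The construction is guided by the following picture. A pulse that has passed $M$ vehicles with $\eta=0$ has $L_1$-norm about $M^{1/8}$ and lasts for a time about $M^{1/2}$. In a ring of $n$ vehicles, successive laps therefore stay separated in time until $M$ is of order $n^2$. Until then they cannot cancel. The next proposition makes this precise.

\begin{prp}
Let $m,R\ge1$. Suppose that a chain satisfies
\begin{align*}
\Phi(i\omega)=\exp\Big(-iT\omega+\frac{i\vartheta(\omega)-\lambda(\omega)}m\Big),\qquad1\le\omega\le2,
\end{align*}
with smooth real functions such that $0\le\lambda\lesssim1$, $|\lambda'|\lesssim1$, $|\vartheta'|\lesssim R$ and $|\vartheta''|\gtrsim R$. Let $\rho=e^{-1/m}$ and $G=(1-\rho)\Phi/(1-\rho\Phi)$. There is $K\ge1$, depending only on the implied constants, such that $T\ge KR$ implies $\|G\|_*\gtrsim\sqrt R$.
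\label{prp:ring}
\end{prp}

\begin{pf}
We have $G=\sum_{l\ge1}p_l\Phi^l$ with $p_l=(1-\rho)\rho^{l-1}$. These weights sum to one, and
\begin{align*}
\sum_llp_l\le2m,\qquad\sum_{m\le l\le3m}p_l\ge e^{-3}/2.
\end{align*}
Fix a smooth nonzero function $\varphi$ supported in $[1,2]$, and let $g_l$ be the inverse Fourier transform of $\varphi\Phi^l$.

Van der Corput's lemma \cite[Ch.~VIII, \S1.2]{Stein} states that for a real phase with $|\phi''|\ge R'$ on $[1,2]$ and a smooth amplitude $\zeta$ supported there, $|\int e^{i\phi}\zeta|$ is at most an absolute constant times $\|\zeta'\|_1/\sqrt{R'}$. For $m\le l\le3m$ it gives $\|g_l\|_\infty\lesssim R^{-1/2}$. Parseval's formula gives $\|g_l\|_2\gtrsim1$, so $\|g_l\|_1\ge\|g_l\|_2^2/\|g_l\|_\infty\gtrsim\sqrt R$ for these $l$.

For every $l$, differentiation of $e^{ilT\omega}\varphi\Phi^l$ gives $\|(t-lT)g_l\|_2\lesssim1+Rl/m$. By Cauchy--Schwarz,
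\begin{align*}
e_l:=\int_{|t-lT|\ge T/2}|g_l|\,dt\lesssim\frac{1+Rl/m}{\sqrt T}.
\end{align*}
The intervals $|t-lT|<T/2$ are disjoint, so
\begin{align*}
\|\varphi\|_*\|G\|_*\ge\Big\|\sum_lp_lg_l\Big\|_1\ge\sum_lp_l\|g_l\|_1-2\sum_lp_le_l.
\end{align*}
The first sum on the right is $\gtrsim\sqrt R$ and the second is $\lesssim R/\sqrt T\le\sqrt{R/K}$. It remains to take $K$ large.
\end{pf}

\begin{pf*}{Proof of the lower bounds in Theorems~\ref{thm:library} and~\ref{thm:vehicles}.}
Since $\Gamma_n\ge1$, we may assume that $\alpha>0$ and that $n$ is large. For Theorem~\ref{thm:library}, choose $f_2$ with $q_2=Q$ and $f_1$ with $1-r_1/q_1=\alpha$, taking $f_1=f_2$ if possible. Put $\nu=\lfloor n/2\rfloor$, define $M$ by $\nu=KM^{\alpha+1/Q}$, and let
\begin{align*}
\Phi(s)=\big[f_1(M^{-1/q_1}s)f_2(M^{-1/q_2}s)\big]^\nu,\qquad m=M/\nu,\qquad R=M^\alpha.
\end{align*}
Then $T\ge\nu M^{-1/Q}=KR$. Also $m\to\infty$ as $n\to\infty$, because $\alpha\le1-3/Q$. The functions in Proposition~\ref{prp:ring} are given by
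\begin{align*}
i\vartheta(\omega)-\lambda(\omega)=M\sum_{j=1,2}\big[\log f_j(iM^{-1/q_j}\omega)+iM^{-1/q_j}\omega\big].
\end{align*}
By (\ref{eqn:orders}) and analyticity, $\lambda$ converges in $C^1[1,2]$ as $M\to\infty$, while $\vartheta/R$ converges in $C^2[1,2]$ to a nonzero multiple of $\omega^{r_1}$. Thus the hypotheses hold for large $n$, with constants independent of $K$. The function $\Phi/(1-\rho\Phi)$ is the transfer function from the first to the last node of a ring with $2\nu$ nodes whose link weights have product $\rho$. Since $G(0)=1$,
\begin{align*}
\Gamma_n\gtrsim M^{\alpha/2}\asymp n^{\kappa/(2\kappa+2)}.
\end{align*}

For Theorem~\ref{thm:vehicles}, monotonicity of $\Gamma_n$ reduces the claim to large $n\le1/\varepsilon$. Use the same construction with $q_1=q_2=4$, taking $f_1=f_2$ to be the vehicle with $\eta=\varepsilon$. Then $\varepsilon\sqrt M\le1$, so
\begin{align*}
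\lambda=M\log\big(1+\varepsilon\omega^2/\sqrt M+\beta^2\omega^4/M\big)
\end{align*}
is bounded in $C^1[1,2]$. Moreover $\arg f_1(ix)+x=(1/3-\beta)x^3+O(x^5)$ and $\beta\to1/2$. Hence $\vartheta/R\to-\omega^3/3$ in $C^2[1,2]$, uniformly for $\varepsilon\le1/n$, and $\Gamma_n\gtrsim M^{1/8}\asymp n^{1/4}$.
\end{pf*}

\section{Feedback Through a Single Node}
\label{sec:node}
Let $Y=\diag(y_1,\ldots,y_n)$ and fix an entry of $(I-YA)^{-1}Y=\sum_{l\ge0}(YA)^lY$. It is a sum over walks $v_0,\ldots,v_l$ with prescribed endpoints. Give each walk the weight $A_{v_0v_1}\cdots A_{v_{l-1}v_l}$, let $N_j$ count its visits to node $j$, and write $\langle\,\cdot\,\rangle$ for the weighted sum over walks. The entry is then $\langle y^N\rangle$, where $y^N=\prod_jy_j^{N_j}$. Since $A$ is Schur, the series converges absolutely in a polydisc of radius greater than one. Each walk defines a chain $\Phi$, and the corresponding entry of the network transfer matrix satisfies
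\begin{align}
G=\langle\Phi\rangle,\qquad G(0)=\langle1\rangle.
\label{eqn:walks}
\end{align}

Now fix a node $v$. A \emph{loop} is a walk from $v$ to its first return to $v$. Let $\chi(y)$ be the weighted sum of $y^N$ over loops, with $v$ counted once, and put
\begin{align*}
U(y)=\frac1{1-\chi(y)}=\big[(I-YA)^{-1}\big]_{vv}.
\end{align*}
Convergence of the walk expansion implies $\chi(1,\ldots,1)<1$. The next proposition shows that counting visits to $v$ extracts two factors of $U$.

\begin{prp}
Let $\Pi$ be a polynomial in $N$ of degree at most two with nonnegative coefficients. Then $\langle N_v\Pi y^N\rangle/U(y)^2$ has nonnegative Taylor coefficients. Moreover, for $\bar y\in(0,1]^n$ and $\bar U=U(\bar y)$,
\begin{align}
\langle N_v\Pi\bar y^N\rangle\le3\bar U\langle\Pi\bar y^N\rangle,\qquad
\langle N_v\Pi\bar y^N\rangle\le2\sqrt{\bar U}\,\big\langle\sqrt{N_v}\,\Pi\bar y^N\big\rangle.
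\label{eqn:moments}
\end{align}
\label{prp:factor}
\end{prp}

\begin{pf}
Call a power series \emph{free} if it has nonnegative coefficients and does not involve $y_v$. Then $\chi=y_v\chi_0$ with $\chi_0$ free. Put $Z=y_vU$. Cutting each walk at its first and last visits to $v$ shows that $\langle1_{N_v\ge1}y^N\rangle$ is a free series times $Z$. The operator $D_j=y_j\partial/\partial y_j$ multiplies $y^N$ by $N_j$, and
\begin{align*}
D_vZ=UZ=Z+\chi_0Z^2,\qquad D_jZ=(D_j\chi_0)Z^2\quad(j\ne v).
\end{align*}
By induction, for $\Pi$ of any degree $d$ with nonnegative coefficients there are free series $F_k$ such that
\begin{align*}
\langle1_{N_v\ge1}\Pi y^N\rangle=\sum_{k=1}^{d+1}F_kZ^k,\qquad
\langle N_v\Pi y^N\rangle=U\sum_{k=1}^{d+1}kF_kZ^k.
\end{align*}
The second identity follows from the first by applying $D_v$. Since $Z=y_vU$, it proves the claim about coefficients. Together the identities give $\langle N_v\Pi\bar y^N\rangle\le(d+1)\bar U\langle\Pi\bar y^N\rangle$, hence the first part of (\ref{eqn:moments}). The same bound applied to $N_v\Pi$ gives $\langle N_v^2\Pi\bar y^N\rangle\le4\bar U\langle N_v\Pi\bar y^N\rangle$. The second part now follows from H\"older's inequality
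$\langle N_v\Pi\bar y^N\rangle^3\le\langle\sqrt{N_v}\,\Pi\bar y^N\rangle^2\langle N_v^2\Pi\bar y^N\rangle$.
\end{pf}

Next substitute $y_j=\theta_jh_j(s)$ with constants $\theta_j\in(0,1]$, and write $\mathbf U(s)$ for the resulting value of $U$. This function is bounded and analytic in the right half plane, with positive real part. For $\delta>0$, Poisson's formula gives
\begin{align}
\int_{-\infty}^\infty\frac{\re\mathbf U(i\omega)}{1+\omega^2/\delta^2}\,d\omega=\pi\delta\,\mathbf U(\delta).
\label{eqn:poisson}
\end{align}
Wherever $|y_j|\le\bar y_j\le1$ for all $j$, we have $\re(1-\chi(y))\ge1/\bar U$. Therefore
\begin{align}
|\mathbf U|\le\bar U,\qquad|\mathbf U|^2\le\bar U\re\mathbf U.
\label{eqn:realpart}
\end{align}
Up to this point, the section applies to every library. The following estimate limits the total strength of the resonances in a frequency band.

\begin{prp}
Consider a library from Theorem~\ref{thm:library} or~\ref{thm:vehicles}. For $\delta>0$, put $I_\delta=\{\omega:\delta\le|\omega|\le4\delta\}$, $\bar y_j=\theta_j/(1+ca_j(\tau_j\delta))$ and $\bar U=U(\bar y)$. Then
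\begin{align*}
\int_{I_\delta}|\mathbf U(i\omega)|^4d\omega\lesssim\delta\bar U^2\big(\bar U+(\tau_v\delta)^{-2}\big).
\end{align*}
\label{prp:band}
\end{prp}

\begin{pf}
By (\ref{eqn:component}), the bounds (\ref{eqn:realpart}) hold on $I_\delta$, so $|\mathbf U|^4\le\bar U^2|\mathbf U|\re\mathbf U$ there. In view of (\ref{eqn:poisson}) and symmetry, it suffices to show that
\begin{align}
\mathbf U(\delta)\,|\mathbf U(i\omega)|\lesssim\bar U+(\tau_v\delta)^{-2},\qquad\delta\le\omega\le4\delta.
\label{eqn:goal}
\end{align}
Write $1/\mathbf U=1-\sum_\ell w_\ell\Phi_\ell$ as a sum over loops, with the factors $\theta_j$ included in the weights. Then $\sum_\ell w_\ell<1$, and each chain $\Phi_\ell$ has delay $T_\ell\ge\tau_v$. Call a loop \emph{short} if $T_\ell\delta\le c_0$ and \emph{long} otherwise. Let $w_*$ be the total weight of the short loops and put $\Delta_0=1/\mathbf U(\delta)$. By (\ref{prp:chain}.2),
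\begin{align}
\Delta_0=1-\sum_\ell w_\ell+\sum_\ell w_\ell(1-\Phi_\ell(\delta))\gtrsim1-w_*+w_*\tau_v\delta.
\label{eqn:short}
\end{align}
If $w_*<1/2$, then $\mathbf U(\delta)\lesssim1$, and (\ref{eqn:goal}) follows from $|\mathbf U(i\omega)|\le\bar U$.

Suppose that $w_*\ge1/2$, and put $\Delta=1/|\mathbf U(i\omega)|$. Since $|\Phi_\ell(i\omega)|\le1$,
\begin{align*}
\sum_\ell w_\ell|\im\Phi_\ell(i\omega)|^2\le2\sum_\ell w_\ell(1-\re\Phi_\ell(i\omega))\le2\Delta.
\end{align*}
By (\ref{prp:chain}.3), the imaginary parts of all short loops have the same sign. By (\ref{eqn:short}), the long loops have total weight $\lesssim\Delta_0$. Cauchy--Schwarz therefore gives
\begin{align*}
\frac{\tau_v\delta}4\le-\sum_{\rm short}w_\ell\im\Phi_\ell(i\omega)\le\Delta+\sum_{\rm long}w_\ell|\im\Phi_\ell(i\omega)|\lesssim\Delta+\sqrt{\Delta_0\Delta}.
\end{align*}
Thus $\Delta\gtrsim\tau_v\delta$ or $\Delta_0\Delta\gtrsim(\tau_v\delta)^2$. The first alternative implies the second, since $\Delta_0\gtrsim\tau_v\delta$ by (\ref{eqn:short}). This proves (\ref{eqn:goal}).
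\end{pf}

\section{Upper Bounds for Arbitrary Interconnections}
\label{sec:upper}
We decompose (\ref{eqn:walks}) according to a weighted duration of the walks. Let $\sigma_j>0$ and $V\ge1$ satisfy $\tau_j\le V\sigma_j$. Put $S=\sum_j\sigma_jN_j$, so that $T\le VS$. Since $\int_0^\infty\mu S^2e^{-\mu S}d\mu=1$,
\begin{align*}
G=\int_0^\infty G_\mu\,d\mu,\qquad G_\mu=\mu\langle S^2e^{-\mu S}\Phi\rangle=\mu\sum_v\sigma_vJ_v,\qquad J_v(\omega)=\langle N_vSy^N\rangle,
\end{align*}
where $y_j=\theta_jh_j(i\omega)$ and $\theta_j=e^{-\mu\sigma_j}$. We will compare $\|G_\mu\|_*$ with
\begin{align}
\Omega_\mu=\langle S(1+\mu S)^2e^{-\mu S}\rangle,\qquad\hbox{which satisfies}\quad\int_0^\infty\Omega_\mu\,d\mu=5G(0).
\label{eqn:Omega}
\end{align}

Note that $J_v'=\sum_j(dy_j/d\omega)\langle N_vN_jSy^N\rangle/y_j$. By Proposition~\ref{prp:factor}, both $\langle N_vSy^N\rangle$ and $\langle N_vN_jSy^N\rangle/y_j$ equal $U^2$ times a power series with nonnegative coefficients, where $U$ belongs to node $v$. The division by $y_j$ is allowed because every term in the numerator contains $y_j$. Put $t_0=V/\mu$ and $\Pi=S(1+\mu S)$. At any frequency where $|y_j|\le\bar y_j\le1$ and $|dy_j/d\omega|\lesssim\tau_j\bar y_j$ for all $j$, it follows that
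\begin{align}
|J_v|+|J_v'|/t_0\lesssim\frac{|\mathbf U(i\omega)|^2}{\bar U^2}\langle N_v\Pi\bar y^N\rangle.
\label{eqn:majorant}
\end{align}

\begin{pf*}{Proof of the upper bounds in Theorems~\ref{thm:library} and~\ref{thm:vehicles}.}
If $\alpha=0$, every chain has $P\le\Lambda$. Then (\ref{prp:chain}.1) with $\mu=\infty$ and (\ref{eqn:walks}) give $\Gamma_n\lesssim1$. For vehicles with $\varepsilon>0$, the inequality $\eta x^2+x^4\ge\sqrt\varepsilon\,x^3$ gives $P\le\Lambda/\sqrt\varepsilon$, and hence $\Gamma_n\lesssim\varepsilon^{-1/4}$ in the same way.

It remains to prove, for $\alpha>0$, that $\Gamma_n\lesssim M^{\alpha/2}$, where $M\ge1$ is now defined by $n=M^{\alpha+1/Q}$. Keep the functions $a_j$, but replace $q_j$ by $\max\{q_j,3/(1-\alpha)\}$ and then $r_j$ by $(1-\alpha)q_j$. This can only increase $q_j$ and decrease $r_j$, which remains at least three. So (\ref{eqn:a}), (\ref{eqn:component}) and their consequences remain valid. Since $\alpha\le1-3/Q$, we now have
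\begin{align*}
3/(1-\alpha)\le q_j\le Q,\qquad r_j=(1-\alpha)q_j.
\end{align*}
Choose $\sigma_j=\tau_jM^{1/q_j-1}$ and $V=M^{1-1/Q}$. For fixed $\mu$, use the partition
\begin{align*}
1=\psi(\omega/\mu)+\sum_{k\ge0}\varphi_k(\omega),\qquad\varphi_k(\omega)=\psi(2^{-k-1}\omega/\mu)-\psi(2^{-k}\omega/\mu).
\end{align*}

\emph{Low frequencies.} Here each walk is estimated separately. If $x=\tau_j|\omega|\le1$ and $u=M^{1/q_j}x$, then
\begin{align*}
x^{r_j}=M^{\alpha-1}u^{r_j}\le M^{\alpha-1}(u+u^{q_j})\le M^\alpha\big(\sigma_j|\omega|+a_j(x)\big).
\end{align*}
For $x\ge1$ we have $\min\{x,x^{r_j}\}=a_j(x)$. Hence $P\le M^\alpha(S|\omega|+\Lambda)$, and (\ref{prp:chain}.1) applies with $R=M^\alpha(1+\mu S)$. Summation over walks gives
\begin{align}
\|\psi(\omega/\mu)G_\mu\|_*\lesssim M^{\alpha/2}\Omega_\mu.
\label{eqn:low}
\end{align}

\emph{High frequencies.} Fix $k\ge0$ and put
\begin{align*}
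\delta=2^k\mu,\qquad x_v=\tau_v\delta,\qquad u_v=M^{1/q_v}x_v=2^kM\mu\sigma_v.
\end{align*}
The function $\varphi_k$ is supported in $I_\delta$, and $|\varphi_k'|\lesssim1/\delta\le t_0$. Take $\bar y$ as in Proposition~\ref{prp:band}. By (\ref{eqn:component}) and (\ref{eqn:derivative}), the bound (\ref{eqn:majorant}) holds on $I_\delta$. Combining it with (\ref{eqn:carlson}) and Proposition~\ref{prp:band}, and then using (\ref{eqn:moments}), we get
\begin{align*}
\|\varphi_kJ_v\|_*\lesssim\sqrt{t_0\delta}\Big(\frac1{\sqrt{\bar U}}+\frac1{\bar Ux_v}\Big)\langle N_v\Pi\bar y^N\rangle
\lesssim\sqrt{2^kV}\,\big\langle(\sqrt{N_v}+1/x_v)\Pi\bar y^N\big\rangle.
\end{align*}
Since $\bar y^N\le e^{-\mu S}/(1+c\Lambda(\delta))$, summation over $v$ gives
\begin{align}
\|\varphi_kG_\mu\|_*\lesssim\frac{\sqrt{2^{-k}V}}M\Big\langle\frac{\Pi e^{-\mu S}}{1+\Lambda(\delta)}\sum_v\Big(u_v\sqrt{N_v}+\frac{u_v}{x_v}\Big)\Big\rangle.
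\label{eqn:bandsum}
\end{align}
We bound the inner sum for each walk in three parts. First, $1/Q\le(1-\alpha)/3$ gives $n\le M^{(1+2\alpha)/3}$, so
\begin{align*}
\sum_vu_v/x_v\le nM^{(1-\alpha)/3}\le\sqrt{nM}.
\end{align*}
Second, the nodes with $x_v\ge1$ have $a_v(x_v)=x_v$, so
\begin{align*}
\sum_{x_v\ge1}u_v\sqrt{N_v}\le\sqrt M\,\Lambda(\delta).
\end{align*}
Third, the nodes with $x_v<1$ have $u_v^{q_v}\le Ma_v(x_v)$. Put $z=2^{-k/(Q-1)}\le1$, so that $z^{2-Q}=2^kz\ge1$. Considering the cases $u_v\le z$ and $u_v>z$ shows that $u_v^2\le zu_v+z^{2-Q}u_v^{q_v}$. By Cauchy--Schwarz,
\begin{align*}
\Big(\sum_{x_v<1}u_v\sqrt{N_v}\Big)^2\le n\sum_{x_v<1}N_vu_v^2\le nM2^kz\,\big(\mu S+\Lambda(\delta)\big).
\end{align*}
Altogether the inner sum in (\ref{eqn:bandsum}) is $\lesssim\sqrt{nM2^kz}\,(1+\mu S)(1+\Lambda(\delta))$. As $nV/M=M^\alpha$, this gives
\begin{align*}
\|\varphi_kG_\mu\|_*\lesssim2^{-k/(2Q-2)}M^{\alpha/2}\Omega_\mu.
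\end{align*}
Sum over $k$, add (\ref{eqn:low}) and integrate using (\ref{eqn:Omega}). The result is
\begin{align*}
\|G\|_*\lesssim M^{\alpha/2}G(0)=n^{\kappa/(2\kappa+2)}G(0).
\end{align*}
For vehicles $\kappa=\alpha Q=1$, so both theorems are proved.
\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{thm:sqrt}.}
Take $\sigma_j=\tau_j$, $V=1$ and $\bar y_j=\theta_j$. In a finite library, $|f(ix)|+|f'(ix)|\lesssim(1+x^2)^{-1/2}$. Every term of $J_v/U^2$ and $J_v'/U^2$ contains $y_v$ or $dy_v/d\omega$. Hence (\ref{eqn:majorant}) holds for all $\omega$ with an additional factor $(1+\tau_v^2\omega^2)^{-1/2}$ on the right. Every loop contains $v$, so $\mathbf U(1/\tau_v)\le1/(1-|f_v(1)|)\lesssim1$. Now (\ref{eqn:poisson}) and (\ref{eqn:realpart}) give
\begin{align*}
\int_{-\infty}^\infty\frac{|\mathbf U(i\omega)|^4}{1+\tau_v^2\omega^2}\,d\omega\lesssim\frac{\bar U^3}{\tau_v}.
\end{align*}
By (\ref{eqn:carlson}) and (\ref{eqn:moments}), $\|J_v\|_*\lesssim(\mu\tau_v)^{-1/2}\langle\sqrt{N_v}\,\Pi e^{-\mu S}\rangle$. Since $\sum_v\sqrt{\mu\tau_vN_v}\le\sqrt{n\mu S}$, we obtain $\|G_\mu\|_*\lesssim\sqrt n\,\Omega_\mu$. The upper bound follows from (\ref{eqn:Omega}).

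For sharpness, consider the Butterworth filter of order $k\ge2$. Before time scaling it has $|f(i\omega)|^2=1/(1+\omega^{2k})$, so $q_f=2k$. Its poles are $s_j=ie^{i\pi(2j-1)/(2k)}$ for $j=1,\ldots,k$. The coefficient of $s^3$ in $\log f(s)$ is $\frac13\sum_js_j^{-3}$, a geometric sum of modulus $1/(3\sin(3\pi/(2k)))\ne0$. Thus $r_f=3$, and Theorem~\ref{thm:library} gives the exponent $(2k-3)/(4k-4)$. This tends to $1/2$ as $k\to\infty$.
\end{pf*}

\section{Consequences for Synthesis by Linear Programming}
\label{sec:synthesis}
Let $L$ range over the diagonal matrices with entries in $[0,1]$, and consider
\begin{align*}
\mathbf G_L=C\big[I-\mathbf H(A+ELF)\big]^{-1}\mathbf HB+D.
\end{align*}
Here $\mathbf H$ is as in (\ref{eqn:network}), the other matrices are constant, $B,C,D,E\ge0$, and $A+ELF\ge0$ for every $L$. This is an instance of the setting in \cite[Theorem~11]{Rantzer}. The linear program there minimizes $\|\mathbf G_L(0)\|_{1-\ind}$ over the stabilizing $L$, meaning those for which $A+ELF$ is Schur.

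\begin{thm}
Let the library be finite or one of the $\mathcal V_\varepsilon$. With $n$ nodes, every stabilizing minimizer $L_*$ of the static gain satisfies
\begin{align*}
\|\mathbf G_{L_*}\|_{1-\ind}\le\Gamma_n\inf_L\|\mathbf G_L\|_{1-\ind},
\end{align*}
where the infimum is over stabilizing $L$. Conversely, there are instances with at most $n+2$ nodes and scalar input, output and $L$, whose unique static minimizer satisfies $\|\mathbf G_{L_*}\|_{1-\ind}\gtrsim\Gamma_n\inf_L\|\mathbf G_L\|_{1-\ind}$.
\end{thm}

\begin{pf}
For every stabilizing $L$, (\ref{eqn:mimo}) gives
\begin{align*}
\|\mathbf G_{L_*}\|_{1-\ind}\le\Gamma_n\|\mathbf G_{L_*}(0)\|_{1-\ind}\le\Gamma_n\|\mathbf G_L(0)\|_{1-\ind}\le\Gamma_n\|\mathbf G_L\|_{1-\ind}.
\end{align*}
For the converse, take a network with a node signal $X_a=GW$, where the scalar input is scaled so that $G(0)=1$, and where $\|G\|_*>\Gamma_n/2$. Fix a component $f$ and let $h(s)=f(\tau s)$. As $\tau\to0$, the impulse response of $h$ is an approximate identity, so $\|hG\|_*>\Gamma_n/2$ for small $\tau$. Add the two nodes
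\begin{align*}
X_b=2hW,\qquad X_c=h\big[X_b+L(X_a-X_b)\big],
\end{align*}
and take $X_c$ as output. Every $L\in[0,1]$ is stabilizing, and the static gain is $2-L$. Hence $L_*=1$, with peak gain above $\Gamma_n/2$. The choice $L=0$ has peak gain at most $2\|f\|_*^2\le2\Gamma_1^2\lesssim1$.
\end{pf}

\section{Conclusions}
Positive dominance makes the $H_\infty$-norm static, but it controls the peak gain only up to a factor that can grow with the network. For second order vehicles and for finite libraries of single-peaked components, the worst order of that factor is now known. The same order measures how much static linear programming can lose in synthesis. A uniform damping margin for the vehicles, or the local condition $r_f>q_f$ for the components, restores a guarantee that is independent of network size.

Two questions are not settled here:
\begin{itemize}
\item For $1<p<\infty$, interpolation bounds the $L_p$-induced gain of each entry by $\Gamma_n^{|1-2/p|}G(0)$. What is the sharp rate for $p\ne2$?
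\item What is the exact exponent for a given component whose gain returns to its static value at a nonzero frequency?
\end{itemize}

\end{document}
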